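\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}

\title{Faster Power Diagram Detection with\\ Applications to Information Elicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Borgwardt and Frongillo showed that a linear program decides, in weakly polynomial time, whether a polyhedral cell decomposition is a power diagram. For $k$ cells in $\reals^d$ with $p$ adjacent pairs, we give an algorithm that always answers correctly and uses an expected number of $O(pd\log k)+k^{2+o(1)}L$ arithmetic operations. Here $L$ is the precision needed, which is $O(k\log(kdH))$ for integer data bounded by $H$. For $p$ of order $k^2$, the general-purpose solvers known to us give bounds of at least $k^{2.5}L$.

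The speedup rests on a structure theorem: however dense the adjacency graph is, the inequalities of the detection program fall into $k^{1+o(1)}$ groups, each involving only $k^{o(1)}$ degrees of freedom. The result covers convex restricted domains, and so applies to property elicitation, peer prediction, and mechanism design.
\end{abstract}

\section{Introduction and Background}

Power diagrams generalize Voronoi diagrams by attaching a weight to each site~\cite{aur-pd}. They arise in clustering and classification. In information elicitation, they describe which partitions of an agent's private information are compatible with truthful reporting~\cite{ls,fk,fw}. Checking a proposed contract or mechanism therefore requires \emph{power diagram detection}: deciding whether a given cell decomposition is a power diagram. Borgwardt and Frongillo~\cite{bf} solved this problem in weakly polynomial time through a linear program.

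We use the following form of the definition.

\begin{definition}[Power Diagram]
Sites $s_1,\dots,s_k\in\reals^d$ and numbers $\gamma_1,\dots,\gamma_k$ define the cells
\[
\cell(s_i)=\{x\in\reals^d:(s_j-s_i)^Tx\le\gamma_j-\gamma_i\ \ \forall j\}.
\]
A decomposition $P_1,\dots,P_k$ of a domain $D$ is a \emph{power diagram} if $P_i=\cell(s_i)\cap D$ for all $i$, for some choice of these parameters.
\end{definition}

Thus $\cell(s_i)$ is the set where $s_i^Tx-\gamma_i$ is the largest of $k$ affine functions. After a common shift of the $\gamma_i$, the usual squared weights are $\|s_i\|^2-2\gamma_i$. Already for $d=3$, all pairs of cells can be adjacent, as happens for $(s_i,\gamma_i)=(i,i^2,i^3,i^4)$. The detection program has an inequality for each of the $p$ adjacent pairs, so it can be far larger than the diagram it looks for.

We show that this excess costs almost nothing. After a preprocessing step of $O(pd\log k)$ operations, each bit of precision takes $k^{2+o(1)}$ operations, whatever $p$ and $d$ are. In Section~\ref{sec:main}, we prove the underlying structure theorem (Theorem~\ref{thm:cover}) and derive the algorithm (Theorem~\ref{thm:main}). Section~\ref{sec:app} gives the consequences for information elicitation, and Section~\ref{sec:concl} discusses the limits of the result.

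\section{Power Diagram Detection by Low-Dimensional Clusters}\label{sec:main}

We treat Problems~1 and~2 of~\cite{bf} together. The first is the case $D=\reals^d$.

\begin{problem}[Power Diagram Detection]\label{prob}
Let $D\subseteq\reals^d$ be convex. Let $P_1,\dots,P_k$, $k\ge2$, be full-dimensional cells with disjoint interiors and union $D$. Let $G=(V,E)$ be the graph on $\{1,\dots,k\}$ in which $ij$ is an edge if $\dim(P_i\cap P_j)=d-1$. For each edge we are given $h_{ij}=(a_{ij},\gamma_{ij})=-h_{ji}\in\mathbb Z^{d+1}$, with $a_{ij}\ne0$, such that
\[
P_i=\{x\in D:a_{ij}^Tx\le\gamma_{ij}\ \ \forall ij\in E\}.
\]
\emph{Decide:} Is $P_1,\dots,P_k$ a power diagram?
\end{problem}

The graph $G$ is connected. We write $p=|E|$, and $H$ for the largest absolute value of an input entry. We count operations in exact arithmetic, including comparisons, square roots, and random choices. Throughout, $k^{o(1)}$ stands for $2^{O((\log k)^{2/3})}$, with constants independent of $d$ and $H$.

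Earlier work began with richer input. Aurenhammer~\cite{aur-crit} treated simple complexes given with their incidences. Rybnikov~\cite{ryb} treated general complexes given with their faces of codimension one and two. The program of~\cite{bf} needs only the hyperplanes, and has order $p+kd$ variables.

The later improvements known to us come from general-purpose solvers. Write $L$ for the number of bits of precision required, and $\omega$ for the matrix multiplication exponent. The method of Jiang, Kyng, and Z\"ocklein~\cite{jkz} gives $(p+kd)^{\omega+o(1)}L$. Even if all equations were eliminated for free, leaving $p$ inequalities in fewer than $k$ variables, it would give $p^{\omega+o(1)}L$. Solvers for tall programs give $\widetilde O(pk+k^{2.5})L$~\cite{bll}, and the bound of~\cite{lee-sid} is also at least $k^{2.5}L$. Linear programming was recently shown by OpenAI to be strongly polynomial; see~\cite{ltf}, which lowers the exponent to $50$. This removes $L$, at the price of a bound of at least $k^{50}$. For $d=2$, separator methods~\cite{dong} are available, and we claim no gain there.

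We proceed in three stages. We reduce the problem to drawing $G$ in the plane, cover $G$ by clusters with few degrees of freedom, and solve the resulting block program. The cover is the main new ingredient. The solver adapts the long-step method of~\cite{jkz}.

\subsubsection*{Reduction to the Plane.}

Call $\lambda\in\reals^E$ \emph{consistent} if there are $z_i\in\reals^{d+1}$ with $z_j-z_i=\lambda_{ij}h_{ij}$ for all edges. The first part of the next lemma is the formulation of~\cite{bf}.

\begin{lemma}\label{lem:lp}
The input is a power diagram if and only if there is a consistent $\lambda>0$, and then $(s_i,\gamma_i)=z_i$ represents it. In this case, no two edges at a vertex have parallel vectors $h_e$.
\end{lemma}

\begin{proof}
Given a representation, the points $z_i=(s_i,\gamma_i)$ are distinct. For an edge $ij$, the equation $(s_j-s_i)^Tx=\gamma_j-\gamma_i$ holds on $P_i\cap P_j$. So $z_j-z_i$ is a multiple of $h_{ij}$, and an interior point of $P_i$ shows that the factor is positive.

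Conversely, a consistent $\lambda>0$ gives $\cell(s_i)\cap D\subseteq P_i$. An interior point of $P_i$ lies in no other $P_j$, and therefore lies in $\cell(s_i)$. Taking closures gives equality.

Finally, parallel vectors at a vertex would make three of the $z_i$ collinear. The cell of the middle one would not be full-dimensional. \qed
\end{proof}

Call a linear map $\phi:\reals^{d+1}\to\reals^2$ \emph{faithful} if it is injective on the span of any one or two of the $h_e$. This is implied by the nonvanishing of a nonzero polynomial of degree at most $p^2$ in its entries. By the Schwartz--Zippel lemma, random entries from $\{1,\dots,2p^2\}$ work with probability at least $1/2$. Faithfulness and the last condition of Lemma~\ref{lem:lp} can both be checked by normalizing and sorting the vectors, in $O(pd\log k)$ operations.

From now on, we assume that both hold. Put $g_{ij}=\phi(h_{ij})$, an integer vector with entries bounded by $H'=2p^2(d+1)H$. The next proof uses the classical passage from local to global consistency; compare~\cite{ryb}.

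\begin{lemma}\label{lem:plane}
A vector $\lambda$ is consistent if and only if there are $z_i\in\reals^2$ with $z_j-z_i=\lambda_{ij}g_{ij}$ for all edges.
\end{lemma}

\begin{proof}
For one direction, apply $\phi$. For the other, consider the arrangement of all input hyperplanes. A closed polygonal curve in general position in $\operatorname{int}D$ traces a closed walk in $G$, and every cycle of $G$ arises in this way. Let $\sigma$ be the sum of $\lambda_{ij}h_{ij}$ along the walk. We must show that $\sigma=0$. The planar points give $\phi(\sigma)=0$.

Suppose first that the curve is a small loop around a generic point of a flat of codimension two. All hyperplanes it meets contain that flat. So $\sigma$ lies in the span of two of the $h_e$, and $\sigma=0$ by faithfulness.

As $\operatorname{int}D$ is convex, any curve can be contracted by a homotopy in general position. This homotopy avoids the flats of codimension three and passes through those of codimension two finitely often. Each passage changes $\sigma$ by the sum along a small loop. Hence $\sigma=0$ for all curves. \qed
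\end{proof}

\subsubsection*{Low-Dimensional Clusters.}

Let $n_e$ be $g_e$ rotated by a right angle. For a subgraph $F$ of $G$, define its space of \emph{drawings}
\[
Z(F)=\{z\in(\reals^2)^{V(F)}:n_e^T(z_j-z_i)=0\ \ \forall e=ij\in E(F)\}.
\]
Let $M_F$ be the transition matrix of the simple random walk on $F$.

Our first tool bounds $\dim Z(F)$ by return probabilities. It uses the block scaling method of Dvir, Garg, Oliveira, and Solymosi~\cite{dgos}. Their bound for lines with many intersections corresponds to $\ell=1$. We need long walks.

\begin{lemma}\label{lem:trace}
If $F$ has minimum degree at least two, then for all $\ell\ge1$,
\[
\dim Z(F)\le4^\ell\tr M_F^{2\ell}.
\]
\end{lemma}

\begin{proof}
For invertible $2\times2$ matrices $A_i$, $i\in V(F)$, let
\[
\mathcal E=\sum_{e=ij}\ln\bigl(\|A_in_e\|^2+\|A_jn_e\|^2\bigr)-\sum_i\frac{\deg_i}2\ln|\det A_i|.
\]
The term of $e$ is at least $\ln\|A_in_e\|+\ln\|A_jn_e\|$. Order the edges at $i$ cyclically. For consecutive edges $e,e'$ we have
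\[
\|A_in_e\|\,\|A_in_{e'}\|\ge|\det A_i|\,|\det(n_e,n_{e'})|,
\]
and the last factor is nonzero. Summing logarithms shows that $\mathcal E$ is bounded below.

For $e=ij$, put
\[
\psi_{ie}=\frac{A_in_e}{(\|A_in_e\|^2+\|A_jn_e\|^2)^{1/2}},\qquad
Y_i=\frac4{\deg_i}\sum_{e\ni i}\psi_{ie}\psi_{ie}^T\succ0.
\]
Replace every $A_i$ by $Y_i^{-1/2}A_i$. By $\ln x\le x-1$, the first sum in $\mathcal E$ changes by at most $\sum_i\sum_{e\ni i}\psi_{ie}^TY_i^{-1}\psi_{ie}-|E(F)|=0$. Since $\sum_i\deg_i(\tr Y_i-2)=0$, the value of $\mathcal E$ drops by at least
\[
\sum_i\frac{\deg_i}4\,(\tr Y_i-2-\ln\det Y_i).
\]
Hence $Y_i\to I$ for all $i$ along a minimizing sequence.

Let $X$ have, in row $e=ij$, the blocks $-2\psi_{ie}^T/\sqrt{\deg_i}$ and $2\psi_{je}^T/\sqrt{\deg_j}$ in positions $i$ and $j$. It arises from the equations of $Z(F)$ by invertible row and column operations, so its nullity is $\dim Z(F)$. We have $X^TX=\operatorname{diag}(Y_i)-T$, where $T$ has the blocks
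\[
T_{ij}=4\psi_{ie}\psi_{je}^T/\sqrt{\deg_i\deg_j}\qquad(e=ij\in E(F)).
\]
These have rank at most one and norm at most $2/\sqrt{\deg_i\deg_j}$.

Pass to a subsequence on which $T$ converges. Nullity cannot decrease in the limit, so the symmetric limit $T$ has eigenvalue $1$ with multiplicity at least $\dim Z(F)$. Thus $\dim Z(F)\le\tr T^{2\ell}$. Expand this trace over closed walks. The trace of a matrix of rank at most one is bounded by its norm, which gives the claim. \qed
\end{proof}

Fix the parameters
\begin{gather*}
\nu=\lceil(2\log_2k)^{1/3}\rceil,\qquad \ell=\nu^2,\qquad \beta=2^{-\nu},\qquad K=128\cdot2^\ell/\beta^2,\\
\rho=64^\ell K,\qquad \eta=\tfrac14(\beta^2/128)^\nu.
\end{gather*}
Both $\rho$ and $1/\eta$ are $k^{o(1)}$. A \emph{cluster} is a subgraph $F$ with $\dim Z(F)\le\rho$.

Our second tool finds clusters. Large return probabilities expose small sets that retain many edges, an idea due to Arora, Barak, and Steurer~\cite{abs}.

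\begin{lemma}\label{lem:disjoint}
Given a subgraph $F$ with $m$ edges, one can find in $mk^{1+o(1)}$ operations vertex-disjoint clusters in $F$ with at least $\eta m-k$ edges in total.
\end{lemma}

\begin{proof}
Discard isolated vertices, and let $n$ vertices remain. Write $\vol(S)=\sum_{i\in S}\deg_i$, and $e(S)$ for the number of edges inside $S$. In this proof, $\|f\|^2=\sum_i\deg_if(i)^2$.

For $U\subseteq V(F)$, let $M_U$ be the principal submatrix of $M_F$. It is a self-adjoint contraction for this norm. For $v\in U$, put $f_j=M_U^j\mathbf 1_v/\deg_v$. Then $\sum_i\deg_if_j(i)\le1$ and $\|f_\ell\|^2=M_U^{2\ell}(v,v)/\deg_v$. Call $v$ \emph{sticky} if $\|f_\ell\|^2>K/(2m)$.

We claim that a sticky vertex yields a nonempty $S\subseteq U$ with
\begin{equation}\label{eq:set}
\vol(S)\le V_0:=2m/2^\ell,\qquad e(S)\ge\beta^2\vol(S)/32.
\end{equation}
Since $\|f_0\|\le1$ and $\beta^\ell\le1/(2m)$, some $j<\ell$ has $\|f_{j+1}\|^2\ge\beta\|f_j\|^2$. For $f=f_j+f_{j+1}$, nonnegativity gives
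\[
\sum_{ii'\in E(F)}f(i)f(i')\ge\|f_{j+1}\|^2\ge\beta\|f\|^2/4.
\]
Write each product as a minimum times a maximum, and apply Cauchy--Schwarz. For the level sets $S_\vartheta=\{i:f(i)^2>\vartheta\}$, we obtain
\[
\int_0^\infty e(S_\vartheta)\,d\vartheta=\sum_{ii'\in E(F)}\min\{f(i),f(i')\}^2\ge\frac{\beta^2}{16}\|f\|^2.
\]
We also have $2e(S_\vartheta)\le\vol(S_\vartheta)\le2/\sqrt\vartheta$. Levels of volume above $V_0$ thus have $\vartheta<4/V_0^2$. They contribute at most $4/V_0\le\beta^2\|f\|^2/32$, because $\|f\|^2>K/(2m)$. As $\int\vol(S_\vartheta)\,d\vartheta=\|f\|^2$, one of the other levels satisfies~\eqref{eq:set}. It is found by sorting.

Start with $U=V(F)$ and visit the vertices in turn. While the current vertex lies in $U$ and is sticky, find such an $S$ and delete it from $U$. Deletions never make a vertex sticky. So after at most $2n$ walk computations, no sticky vertex remains, and $\tr M_U^{2\ell}\le K$. There are two cases.

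If the deleted sets have total volume at least $m/4$, recurse on the subgraphs they induce. These contain at least $\beta^2m/128$ edges together, and at most $m/2^\ell$ each.

Otherwise, $U$ contains at least $3m/4$ edges. Repeatedly remove from it a vertex $i$ whose current degree is at most $\max\{1,\deg_i/4\}$. This loses at most $n+m/2$ edges. The remainder $F'$ has minimum degree at least two, and $M_{F'}\le4M_U$ entrywise. By Lemma~\ref{lem:trace}, $\dim Z(F')\le4^\ell16^\ell K=\rho$. Return $F'$, if it is nonempty.

The recursion has depth less than $\nu$, since $m<2^{\nu\ell}$. The vertex sets of the final calls are disjoint, so at least $\eta m-k$ edges are returned. Each level costs $mk^{1+o(1)}$ operations. \qed
\end{proof}

A cluster \emph{covers} an edge of $G$ if it contains both endpoints. Sampling now gives the structure theorem.

\begin{theorem}\label{thm:cover}
There is a family of clusters that covers all edges of $G$ and has $k^{1+o(1)}$ vertices and edges in total, counted with multiplicity. It can be found in an expected number of $k^{2+o(1)}$ operations.
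\end{theorem}

\begin{proof}
Let $m_0=16k\log_2k/\eta$, and let $E'$ be the set of edges not yet covered. While $|E'|>m_0$, sample each edge of $E'$ with probability $m_0/|E'|$. If the sample has between $m_0/2$ and $2m_0$ edges, which has probability at least $3/4$, apply Lemma~\ref{lem:disjoint} to it. The resulting clusters contain at least $\eta m_0/2-k\ge\eta m_0/4$ sampled edges. Keep them if they cover at least $\eta|E'|/24$ edges of $E'$.

Consider a fixed family of disjoint vertex sets that covers fewer edges than that. By the Chernoff bound, it covers $\eta m_0/4$ sampled edges with probability at most $2^{-\eta m_0/4}=k^{-4k}$. There are at most $(k+1)^k$ such families. So a round succeeds with probability at least $1/2$.

Each round costs $k^{2+o(1)}$ operations, and a successful one adds at most $k$ vertices and $2m_0$ edges. After $O(\eta^{-1}\log k)$ successful rounds, at most $m_0$ edges are left. Each of them is a cluster by itself, with a space of drawings of dimension three. \qed
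\end{proof}

\subsubsection*{The Block Program.}

We need two facts from linear algebra. The first is due to Awerbuch and Kleinberg~\cite{ak}. From a finite spanning set $X\subseteq\reals^n$, one can select in $|X|n^{O(1)}$ operations a \emph{spanner}: a basis in which all members of $X$ have coefficients in $[-2,2]$. The second is the Lanczos method with random preconditioning; compare~\cite{ek}.

\begin{lemma}\label{lem:lanczos}
Let $C$ have $n$ columns, and at most $m\ge n$ rows and nonzero entries. An orthonormal basis of its row space can be found in an expected number of $O(nm)$ operations.
\end{lemma}

\begin{proof}
Draw a diagonal matrix $\Delta$ and a vector $\xi$ with entries from $\{1,\dots,4n^2\}$. Put $A=C^T\Delta C$ and $q=C^T\xi$. As $A$ is symmetric, the three-term Lanczos recurrence gives an orthonormal basis $q_1,q_2,\dots$ of the span of $q,Aq,A^2q,\dots$, at $O(m)$ operations per vector. This span lies in the row space. It equals the row space exactly when $\sum_j\|Cq_j\|^2=\|C\|_F^2$, which we check.

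Let $n'=\operatorname{rank}C$. The Gram determinant of $q,\dots,A^{n'-1}q$ is a polynomial of degree at most $2n^2$ in $(\Delta,\xi)$. To see that it is nonzero, support $\Delta$ on $n'$ independent rows, with rapidly decreasing positive entries. Each added row creates one small new eigenvalue and barely moves the others. So $A$ has $n'$ distinct nonzero eigenvalues, and a generic $q$ has a component in each of their eigenspaces. By the Schwartz--Zippel lemma, an attempt succeeds with probability at least $1/2$. \qed
\end{proof}

Take the clusters of Theorem~\ref{thm:cover}, and assign each edge of $G$ to one cluster covering it. For each cluster $F$, apply Lemma~\ref{lem:lanczos} to the equations of $Z(F)$. Completing the result to an orthonormal basis of the whole space gives a basis of $Z(F)$, at $O(|V(F)|^2)$ operations for each of its at most $\rho$ vectors. Then impose the equations of the assigned edges, at $\rho^{O(1)}$ operations each. This gives a subspace $Z_F\subseteq Z(F)$.

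The coordinates of the points $z_i$ are linear forms on $Z_F$. Choose a spanner among them, and use it as a coordinate vector $\zeta$ for $Z_F$. For an assigned edge $e$, the number $\lambda_e$ is a difference of two coordinates of $z$, divided by a nonzero integer. Hence
\[
\lambda_e=4\rho\,\alpha_e^T\zeta\qquad\text{with }\|\alpha_e\|_1\le1.
\]

Give each cluster as few \emph{blocks} as possible, but at least one, so that its assigned edges can be distributed with at most $k$ per block. Block $b$ has variables $x_b=(\zeta_b,t_b,o_b)$. We consider the program
\[
\text{(BP)}\qquad
\begin{array}{ll}
\min & \sum_b(t_b+2o_b)\\[2pt]
\text{s.t.} & Cx=Cx^0,\\
& o_b\pm\zeta_{b,i}\ge0,\quad t_b+o_b\ge0\quad\text{for all }b,i,\\
& t_b+\alpha_e^T\zeta_b\ge0\quad\text{for all edges }e\text{ of block }b,
\end{array}
\]
where $x_b^0=(0,1,1)$. The equations say that all $o_b$ equal $1$, that all $t_b$ have a common value $t$, that the blocks of a cluster have the same $\zeta_b$, and that clusters agree on the positions of common vertices. We impose each agreement between consecutive copies only.

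Let $n_b$ be the dimension of block $b$, and put $N=\sum_bn_b$ and $r=\max_bn_b$. Then $r\le k^{o(1)}$. Also $N$, the number of rows and nonzero entries of $C$, and the number of inequalities in any one block are at most $k^{1+o(1)}$. The construction takes $k^{2+o(1)}$ operations in expectation.

\begin{lemma}\label{lem:bp}
A feasible point of \textup{(BP)} with $t<0$ gives a consistent $\lambda>0$. If some consistent $\lambda$ has all entries in $[1,\kappa]$, then $t=-1/(4\rho k\kappa H')$ is feasible. Every yes-instance has such a $\lambda$ for $\kappa=\kappa_0:=2(2kH')^{2k}$.
\end{lemma}

\begin{proof}
A feasible point defines a drawing of $G$ with $\lambda_e\ge-4\rho t$, and Lemma~\ref{lem:plane} applies. For the second claim, the drawing of $\lambda$ with $z_1=0$ has coordinates bounded by $k\kappa H'$. Divide it by this number. For the third, the drawings with $z_1=0$ and $\lambda\ge1$ form a pointed polyhedron in $2k-2$ variables, with integer data bounded by $H'$. By Cramer's rule, a vertex has coordinates bounded by $(2kH')^{2k}$. \qed
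\end{proof}

\subsubsection*{Long Steps.}

Write the inequalities of block $b$ as $\alpha^Tx_b\ge0$ for $\alpha\in\A_b$. They define a pointed cone $\K_b$. Let $\K=\prod_b\K_b$, with dual cone $\K^*$, and let $y^0$ be the objective vector.

A pair $(x,y)$ is \emph{feasible} if $x-x^0\in\ker C$ and $y-y^0\in(\ker C)^\perp$. It is \emph{$\tau$-deep} if
\[
\alpha^Tx_b>0\quad\text{and}\quad\tau\,\alpha^T\xi\le(\alpha^Tx_b)(y_b^T\xi)
\qquad\text{for all }b,\ \alpha\in\A_b,\ \xi\in\K_b.
\]
For $\tau>0$ this implies $y\in\K^*$. It is preserved by adding an element of $\K$ to $x$, or of $\K^*$ to $y$.

Program (BP) still has more than $p$ inequalities, but we can make its cost depend on $N$ instead. Following~\cite{jkz}, we recenter after a long step by solving a fixed-point equation with an $\ell_1$-bounded solution, using randomized coordinate mirror descent. We modify that scheme in two ways. Each block gets a barrier of parameter $n_b$, however many facets it has, and the projection is used only in factored form.

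\begin{lemma}\label{lem:step}
Given a feasible $\tau$-deep pair with $x^Ty\le8\tau N$, one can find such a pair for $\tau'=\tau/(8r^2)$ in an expected number of $k^{2+o(1)}$ operations.
\end{lemma}

\begin{proof}
\emph{Step 1: Rescaling.}
Let the rows of $T_b$ be a spanner of $\{\alpha/\alpha^Tx_b:\alpha\in\A_b\}$. Change coordinates in block $b$ by $\xi\mapsto2rT_b\xi$. Transform $y$ and $y^0$ by the inverse transpose, and multiply them by $2r^2/\tau$. The matrix $C$ retains $k^{1+o(1)}$ nonzero entries.

In the new coordinates, the spanner property gives $|\alpha^T\xi|\le(\alpha^Tx_b)\|\xi\|_\infty$. Depth gives $\|\xi\|_1\le y_b^T\xi$ on $\K_b$. Therefore
\begin{equation}\label{eq:cube}
x+[-1,1]^N\subseteq\K,\qquad y+[-1,1]^N\subseteq\K^*,\qquad x^Ty\le16r^2N.
\end{equation}
In particular, $\|\xi\|_1\le x^T\xi$ on $\K^*$. It suffices to find, in these coordinates, a feasible $\frac14$-deep pair with inner product at most $2N$.

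\smallskip\noindent\emph{Step 2: A residual.}
For $u\in\operatorname{int}\K_b$, define the inscribed-ellipsoid barrier
\[
B_b(u)=\min\{-\ln\det S:\ S\succ0,\ \|S\alpha\|\le\alpha^Tu\ \ \forall\alpha\in\A_b\},
\]
and set it to $+\infty$ elsewhere. For feasible $S$ and a unit vector $\xi$, we have $u\pm S\xi\in\K_b$, which gives $\|S\|\le y_b^Tu$. The function $B_b$ is convex and tends to $+\infty$ at the boundary, so it is closed.

Suppose $-v\in\partial B_b(u)$, and let $S$ be optimal for $u$. Since $B_b(\sigma u)=B_b(u)-n_b\ln\sigma$, we have $u^Tv=n_b$. Let $\xi\in\K_b$ with $\|S^{-1}\xi\|=1$. The matrix $(S^2+\xi\xi^T)^{1/2}$ is feasible for $u+\xi$ and has determinant $\sqrt2\det S$. Hence $v^T\xi\ge B_b(u)-B_b(u+\xi)\ge\frac12\ln2>\frac13$. By homogeneity,
\begin{equation}\label{eq:john}
\|S^{-1}\xi\|\le3v^T\xi\qquad(\xi\in\K_b).
\end{equation}
As $\alpha^T\xi\le\|S\alpha\|\,\|S^{-1}\xi\|$, the pair $(u,v)$ is $\frac13$-deep in this block.

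Let $B=\sum_bB_b$. Every $w\in\reals^N$ is uniquely a sum $w=u+v$ with $(u,v)$ feasible. Define
\[
\bar u=\arg\min_\xi\bigl\{B(\xi)+\tfrac12\|\xi-(u-v)\|^2\bigr\},\qquad R(w)=u-\bar u,\qquad\bar v=v-R(w).
\]
This is the Douglas--Rachford residual. We have $-\bar v\in\partial B(\bar u)$, and the block $R_b$ depends only on $u_b$ and $v_b$.

For two arguments $w$, let $\Delta$ denote differences. Then $\Delta u^T\Delta v=0$ and $\Delta\bar u^T\Delta\bar v\le0$, so
\begin{equation}\label{eq:coco}
\|\Delta R\|^2\le\Delta R^T\Delta w.
\end{equation}
Also $\|\bar u_b\|^2+\|\bar v_b\|^2=\|w_b-2v_b\|^2+2n_b\le\|w_b-2R_b\|^2$, so
\begin{equation}\label{eq:local}
\|R_b\|\le\|w_b\|+3\|v_b\|+\sqrt{2r},\qquad\|v_b\|\le\|w_b\|+3\|R_b\|.
\end{equation}

The function $B(u)+y^Tu$ is coercive, so it has a minimizer on $x+\ker C$. The optimality condition gives a feasible pair $(u,v)$ with $-v\in\partial B(u)$. Its sum $w^\circ$ is a zero of $R$. Every feasible pair satisfies $y^Tu+x^Tv=u^Tv+x^Ty$. Hence $\|w^\circ\|_1\le N+x^Ty\le W:=17r^2N$.

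Let $q$ be the least integer with $2^q>W$, and put
\[
W_1=2qW,\qquad c=N/(2W_1),\qquad\epsilon=c/(2q).
\]
Both $1/c$ and $1/\epsilon$ are $k^{o(1)}$. Call $w$ \emph{good} if $\|R(w)\|_\infty\le c$ and $\|w\|_1\le W_1$.

For good $w$, consider the feasible pair $(u+cx,v+cy)/(1+c)$. By~\eqref{eq:cube}, $u+cx\in\bar u+\K$ and $v+cy\in\bar v+\K^*$. So its depth is at least $1/(3(1+c)^2)\ge1/4$. Moreover, $u^Tv=N+R^Tw-\|R\|^2\le N+cW_1$. So its inner product is $(u^Tv+cx^Ty)/(1+c)\le2N$. It remains to find a good $w$.

\smallskip\noindent\emph{Step 3: A potential.}
Write $w_i=\mu(\theta_i)$, where
\[
\mu(\theta)=\operatorname{sgn}(\theta)\bigl((1+|\theta|/q)^q-1\bigr).
\]
We have $1\le\mu'\le1+|\mu|$. Changing $\theta$ by $\sigma$ changes $1+|\mu|$ by a factor of at most $e^{|\sigma|}$. On $[-q,q]$, we have $1+|\mu|\le2W$.

Let $\hat R=R(w)+\epsilon\theta$. By~\eqref{eq:coco},
\[
\hat R^T(w-w^\circ)\ge\epsilon\,\theta^T(w-w^\circ)\ge\epsilon\|\theta\|_\infty(\|w\|_\infty-W).
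\]
By Brouwer's theorem, $\hat R$ has a zero $w^*=\mu(\theta^*)$. The same inequalities give $\|w^*\|_\infty\le W$, hence $\|\theta^*\|_\infty\le q$, and $\theta^{*T}w^*\le qW$. Coordinates with $|\theta_i^*|\le1$ have $|w_i^*|\le2$. Thus $N+\|w^*\|_1\le3N+qW\le W_1$.

From now on, $\theta\in[-q,q]^N$, and $\Delta$ denotes the difference from the value at $\theta^*$. Put
\[
\Phi=\sum_i\int_{\theta_i^*}^{\theta_i}(\mu(\sigma)-w_i^*)\,d\sigma,\qquad Q=\hat R^T\Delta w.
\]
We have $\frac12\|\Delta\theta\|^2\le\Phi\le\Delta\theta^T\Delta w$ and $\|\Delta\theta\|^2\le\Delta\theta^T\Delta w$. By~\eqref{eq:coco}, $Q\ge\|\Delta R\|^2+\epsilon\Delta\theta^T\Delta w$. Consequently,
\begin{equation}\label{eq:Q}
Q\ge\epsilon\Phi,\qquad\|\hat R\|^2\le2Q,\qquad N+\|w\|_1\le eW_1+Q/\epsilon.
\end{equation}
For the last bound, use $1+|w_i|\le e(1+|w_i^*|)$ if $|\Delta\theta_i|\le1$, and $|w_i|\le|w_i^*|+\Delta\theta_i\Delta w_i$ otherwise.

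Define the sampling rates
\[
\omega_b=1+\|w_b\|_1,\qquad\pi_b=\omega_b+\|v_b\|^2/\omega_b,\qquad\Pi=\sum_b\pi_b.
\]
By~\eqref{eq:local}, $\Pi\le3(N+\|w\|_1)+18\|R\|^2$. By~\eqref{eq:Q}, $\|R\|^2\le4Q+2N$, and so $\Pi\le75(W_1+Q/\epsilon)$. Hence
\begin{equation}\label{eq:rate}
\frac Q\Pi\ge\frac{\epsilon\Phi}{75(W_1+\Phi)}.
\end{equation}

\smallskip\noindent\emph{Step 4: The iteration.}
Put $\Phi_0=(c/(16W))^2$ and $\delta=\epsilon\Phi_0/(50WNW_1)$. We evaluate $R$ deterministically, with error at most $\delta$ in each coordinate. Let $\tilde R$ be the resulting approximation of $\hat R$. Start at $\theta=0$ and repeat the following.
\begin{enumerate}
\item With probability $1/N$, evaluate all of $R$. Stop if the computed entries are at most $7c/8$ in absolute value and $\|w\|_1\le W_1$.
\item Draw a block $b$ with probability $\pi_b/\Pi$. Subtract $\tilde R_b/(10r\pi_b)$ from $\theta_b$, and clip the coordinates to $[-q,q]$.
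\end{enumerate}
Any $w$ that passes the test is good. If $\Phi\le\Phi_0$, then $\|\Delta R\|\le\|\Delta w\|\le c/4$. As $\|R(w^*)\|_\infty\le c/2$, such a $w$ passes.

By~\eqref{eq:local} and $\|v_b\|\le\pi_b/2$, the entries of $\tilde R_b$ are at most $4r\pi_b$ in absolute value. So each coordinate moves by at most $1/2$, and $\mu'\le2\pi_b$ along the move. Clipping does not increase $\Phi$. By Taylor's theorem and~\eqref{eq:Q}, the expected change of $\Phi$ in an update is at most
\[
\frac{-\Delta w^T\tilde R+\|\tilde R\|^2/10}{10r\Pi}\le\frac{-0.6\,Q+5WN\delta}{10r\Pi}.
\]

Let $\Psi=N+\Phi+W_1\ln(1+\Phi/\Phi_0)$ while the iteration runs, and $\Psi=0$ once it stops. The expression is increasing and concave in $\Phi$, with slope $1+W_1/(\Phi_0+\Phi)$. We distinguish two cases.

If $\Phi>\Phi_0$, then $5WN\delta\le Q/10$, and the slope is at least $(W_1+\Phi)/(2\Phi)$. By~\eqref{eq:rate}, $\Psi$ drops by at least $\epsilon/(3000r)$ in expectation.

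If $\Phi\le\Phi_0$, the choice of $\delta$ ensures that an update raises $\Psi$ by at most $1/2$ in expectation. But we stop with probability $1/N$, and $\Psi\ge N$. So $\Psi$ drops by at least $1/2$ in expectation.

Initially $\Phi\le qW$, so $\Psi\le k^{1+o(1)}$. The expected number of iterations is therefore $k^{1+o(1)}$.

\smallskip\noindent\emph{Step 5: The cost of an iteration.}
By Lemma~\ref{lem:lanczos}, we compute once a matrix $O$ whose columns are an orthonormal basis of $(\ker C)^\perp$. Then $v=y+OO^T(w-x-y)$. We maintain the vector $\chi=(1,O^T(w-x-y))$. Updating $\chi$ after a change in one block, or reading off one $v_b$, costs $O(rN)$ operations.

To evaluate $R_b$, we minimize
\[
-\ln\det S+\tfrac12\|\xi-(u_b-v_b)\|^2\quad\text{subject to}\quad\|S\alpha\|\le\alpha^T\xi\ \ \forall\alpha\in\A_b.
\]
The vectors $x,y,u,v,\bar u,\bar v$ have norm $k^{O(1)}$. The optimal $S$ satisfies $\|S\|\le y_b^T\bar u_b$. Applying~\eqref{eq:john} to $x_b$ plus and minus a unit vector gives $\|S^{-1}\|\le3\bar v_b^Tx_b$. So we may add the constraint that $\xi$, $S$, and $S^{-1}$ have norm $k^{O(1)}$. By~\eqref{eq:cube}, the feasible region contains a ball of constant radius around $(x_b,I/2)$.

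The ellipsoid method~\cite{gls} now finds a feasible point within $\delta^2/2$ of the optimal value, in $(r\log k)^{O(1)}$ passes over $\A_b$. Logarithms are needed only to this order of accuracy, and are computed by series. Strong convexity gives $\|\xi-\bar u_b\|\le\delta$. Thus one block costs $k^{1+o(1)}$ operations, and so does the test, in expectation per iteration.

To draw $b$, we use a tree of sketches with rejection sampling, as in~\cite{bll}. Write $\pi_b=\|X_b\chi\|^2$, where the $n_b+1$ rows of $X_b$ express $\sqrt{\omega_b}$ and $v_b/\sqrt{\omega_b}$ in terms of $\chi$. The matrix $X_b$ changes only when block $b$ is updated. Place the blocks at the leaves of a binary tree of height at most $\ell_0=O(\log k)$. Draw independent matrices $\Sigma_b$ of random signs, with $J$ rows. Each node stores the sum of $\Sigma_bX_b$ over the blocks below it.

Multiplying this sum by $\chi$, and taking the squared norm divided by $J$, estimates the sum of the corresponding $\pi_b$. For a fixed state, the relative error exceeds $1/(4\ell_0)$ with probability at most $2\exp(-J/(192\ell_0^2))$~\cite{ach}. We take $J$ to be a sufficiently large multiple of $\log^3k$.

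Descend from the root, choosing children in proportion to their estimates. Let $p_b$ be the product of the probabilities used to reach $b$, and let $\hat\Pi$ be the estimate at the root. Accept $b$ with probability $\pi_b/(4\hat\Pi p_b)$, and otherwise try again. If all estimates are accurate, then $p_b\ge\pi_b/(2\Pi)$, so this is a valid probability. A trial then succeeds with probability at least $1/5$, and the output has exactly the required distribution. A trial, and an update of the tree, cost $k^{1+o(1)}$ operations. Building the tree costs $k^{2+o(1)}$.

Finally, the ideal iteration of Step~4 is independent of the signs. By a union bound, with probability at least $3/4$ all estimates are accurate at all states it visits. For any fixed signs, the actual iteration can be coupled to the ideal one until the first inaccurate state. The expected work until then is $k^{2+o(1)}$. We restart with fresh signs after four times this bound, or if a probability is invalid. Each attempt succeeds with probability at least $1/2$, and the test guarantees that its output is good. \qed
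\end{proof}

We can now bound the complexity of Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Problem~\ref{prob} is solved by a randomized algorithm that always answers correctly and uses an expected number of
\[
O(pd\log k)+k^{2+o(1)}L
\]
arithmetic operations, where $L=k\log(kdH)$. On a yes-instance, it returns sites and weights. If there is a consistent $\lambda$ with entries in $[1,\kappa]$, the bound holds with $L=\log(kdH\kappa)$, without knowledge of $\kappa$.
\end{theorem}

\begin{proof}
Answer no if two edges at a vertex have parallel vectors. Otherwise, find a faithful $\phi$ and construct (BP).

The pair $(x^0,y^0)$ is $\frac12$-deep. Indeed, $\alpha^Tx_b^0\ge1$ for all $\alpha\in\A_b$, and on $\K_b$ the left-hand side of every inequality is at most $2(t_b+2o_b)$. Also $x^{0T}y^0\le N$. So we can apply Lemma~\ref{lem:step} repeatedly, starting with $\tau=\frac12$.

For the current pair and any feasible point $x'$ of (BP),
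\[
y^{0T}(x-x')=y^T(x-x')\le x^Ty\le8\tau N.
\]
Hence the current $t$ exceeds the optimal one by at most $8\tau N$.

If $t<0$, we have a consistent $\lambda>0$ by Lemma~\ref{lem:bp}. Summing $\lambda_{ij}h_{ij}$ along a spanning tree gives the $(s_i,\gamma_i)$ in $O(kd)$ operations. If instead $8\tau N<1/(4\rho k\kappa_0H')$ while $t\ge0$, we answer no, which is correct by Lemmas~\ref{lem:lp} and~\ref{lem:bp}.

Each step divides $\tau$ by at least $8$, so there are $O(k\log(kdH))$ steps. If a consistent $\lambda$ has entries in $[1,\kappa]$, Lemma~\ref{lem:bp} forces $t<0$ within $O(\log(kdH\kappa))$ steps. \qed
\end{proof}

\section{Applications to Information Elicitation}\label{sec:app}

Theorem~\ref{thm:main} never accesses $D$, so it applies directly to the three settings studied in~\cite{bf}.

\subsubsection*{Property Elicitation.}
A property with $k$ reports and $n$ outcomes partitions the probability simplex, viewed in $\reals^{n-1}$. It is elicitable exactly when the partition is a power diagram~\cite{ls,fk}. Our algorithm decides this and returns a score: if the report is $i$ and the outcome is the vertex $x$ of the simplex, pay $s_i^Tx-\gamma_i$. After preprocessing, $n$ affects the cost only through a logarithm. If $n$ is fixed and $H$ and $\kappa$ are polynomial in $k$, a score is found in $k^{2+o(1)}$ operations. For dense adjacency graphs, this is almost linear in the input size.

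\subsubsection*{Peer Prediction.}
A maximal belief model constraint on $n$ signals admits a mechanism with a truthful equilibrium exactly when its regions form a power diagram~\cite{fw}. Here $k=n$ and $d=n-1$, and the input has up to order $n^3$ entries. Theorem~\ref{thm:main} decides the question in $n^{3+o(1)}\log(2H)$ operations, with no assumption on $\kappa$. Up to the factor $n^{o(1)}$, this is the number of bits in a dense input.

\subsubsection*{Mechanism Design.}
Suppose that the cells of a convex type space are to receive distinct lotteries over outcomes. In a truthful mechanism, the lotteries and payments serve as the $s_i$ and $\gamma_i$ of a power diagram. Since lotteries sum to one, every $a_{ij}$ must have coordinate sum zero. Conversely, if this holds and the cells form a power diagram, we may scale all parameters down and translate the sites into the simplex. Implementability of such a partition is therefore decided within the bound of Theorem~\ref{thm:main}.

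\section{Conclusion}\label{sec:concl}

The detection program may have order $k^2$ inequalities, but they can be grouped into $k^{1+o(1)}$ blocks of dimension $k^{o(1)}$. This reduces detection to $k^{2+o(1)}$ operations per bit of precision, in any dimension and on any convex domain, after nearly linear preprocessing.

The bound counts exact arithmetic operations, and we make no claim about bit complexity. In particular, the Lanczos recurrence is sensitive to rounding. Replacing it by fast dense linear algebra gives $k^{\omega+o(1)}$ operations per step, which is still independent of $p$. The factor $k^{o(1)}$ is large, so the method is not practical as it stands. We do not know whether the clusters can be chosen of polylogarithmic dimension, or whether the factor $L$ can be removed without a large increase in the exponent.

\end{document}
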